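\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\rr}{\mathsf{r}}

\title{Limits of Control Synthesis with Input-Output\\ Finite State $\rho/\mu$ Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the design procedure that increases the window length $i$ of Tarraf's input-output $\rho/\mu$ approximation until a small gain certificate is found. Our plants have the behavior of a finite graph and a cost in $\{0,1\}$, and our error weights vanish exactly on correct predictions. For exact gains and a standard choice of weights and predictions, we show that the sets of lengths $i\geq 3$ at which synthesis can succeed are precisely the sets decidable in time polynomial in $i$. In our examples, synthesis fails outside the prescribed set for every choice of predictions, weights and disturbance alphabet, although a controller that remembers a single output meets the objective. Termination of the procedure is therefore undecidable, and the first successful length has no computable bound. We also show that with $p$ sensor outputs, the disturbance alphabet needed for synthesis has exactly $p^2-p+1$ letters in the worst case, whereas $p$ letters suffice to reproduce the plant.
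\end{abstract}

\section{Introduction}

\subsection{Motivation}

A $\rho/\mu$ approximation \cite{Tarraf2012} describes a plant with finite input and output alphabets by a sequence of deterministic finite state machines, each with a gain that quantifies its error. The general construction of \cite{Tarraf2013} lets the $i^{th}$ machine remember the last $i$ input-output pairs and predict the next output. Under conditions identified there, neither the error gain nor the bound on the plant's cost increases with $i$. Moreover, the error can be written in a disturbance alphabet no larger than the sensor alphabet.

These properties are meant to support an iterative procedure \cite[Remark 2]{Tarraf2013}: attempt synthesis on the first machine, and pass to the next one after each failure. One would like to strengthen them to guarantees about that procedure. Does a certificate survive refinement? When the plant is essentially a finite automaton, can one tell how long to keep refining? Does the smallest disturbance alphabet certify everything that a larger one does? We answer all three questions in the negative, and we determine exactly how bad the situation can be.

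\subsection{Overview of the Contribution}

We work with \emph{Markov plants}: scalar piecewise affine systems whose trajectories follow the paths of a finite graph, with a cost in $\{0,1\}$. The designer selects the predictions, the disturbance alphabet and the weights defining the gain. We require only that correct predictions have weight zero and incorrect ones have positive weight.

Our main result identifies the possible sets of successful indices (Theorems \ref{thm:main} and \ref{thm:char}). Call a design \emph{standard} if it has unit error weights and integer input weights, and predicts according to a priority list. A set $S\subseteq\{3,4,\ldots\}$ is the set of indices at which some standard design succeeds on some Markov plant iff $S$ is decidable in time polynomial in $i$. For instance, synthesis may succeed exactly at the odd primes, or at a single index.

The plant that realizes $S$ has three further features. Its standard design is output-nested and has gain $1$ at every $i\geq2$, so the hierarchy required in \cite{Tarraf2013} holds from that index on. No design at all succeeds at an index outside $S$. Finally, the plant is easy to control. It follows that termination of the procedure is undecidable even for plants known to admit a very simple controller (Corollary \ref{cor:undec}).

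Our second result concerns the disturbance alphabet. With $p$ sensor outputs, $p$ letters are necessary and sufficient to reproduce the plant \cite[Lemma 1]{Tarraf2013}. We show that $p^2-p+1$ letters always suffice for synthesis, and that for each $p\geq 2$ there is a Markov plant for which any smaller alphabet fails at every index (Theorem \ref{thm:alphabet}).

Statements that synthesis succeeds use the exact error gain, which is computable for Markov plants under standard designs. Statements that it fails also hold for any upper bound on that gain. The alphabets of the plant realizing $S$ depend on $S$.

\subsection{Related Work}

The synthesis method comes from \cite{Tarraf2012,TMD2011}. It is shown in \cite{Tarraf2012} that, at a fixed index, a certificate survives any improvement of the gain bound. The semi-completeness theorem stated in \cite{Tarraf2013} and the observability notions of \cite{Fan2016} concern prediction rather than synthesis, and we do not use them. We are not aware of earlier lower bounds on the window length or the disturbance alphabet needed for $\rho/\mu$ synthesis.

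The $l$-complete approximations of \cite{MoorRaisch} also use input-output windows, but carry no error gain. Their behaviors are nested, so a specification enforced at one length is enforced at all larger lengths. The loss of monotonicity found here is due to the gain. Termination of refinement has recently been studied for stochastic abstractions in \cite{Gracia}.

Undecidability is known for energy and mean-payoff games with imperfect information \cite{Degorre} and for their bounded window variants \cite{Hunter}. In those results the control problem itself is undecidable. Here the control problem has an obvious solution, and the difficulty is introduced by the approximation scheme.

We borrow one idea from parametric timed automata \cite{AHV,Benes}: counters can be stored in the relative phases of clocks that are compared with an unknown parameter. Our plants contain neither clocks nor a parameter. The new step is to make the small gain inequality enforce exact timing, with the window length as the parameter, in a way that no choice of design can circumvent. We also use classical results on alternation \cite{CKS,King} and on mean-payoff games \cite{EM,ZP}.

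\subsection{Organization and Notation}

Section \ref{sec:prelim} recalls the construct and the synthesis condition, and Section \ref{sec:setup} introduces Markov plants. Section \ref{sec:alphabet} settles the size of the disturbance alphabet. We build the plant associated with a set $S$ in Section \ref{sec:construction} and analyze it in Section \ref{sec:properties}. Section \ref{sec:char} proves the converse and draws the consequences. Section \ref{sec:conclusions} lists open questions.

We write $\mathbb{Z}_+$ and $\mathbb{R}_+$ for the non-negative integers and reals, and $\mathbb{Z}_B$ for the integers modulo $B$. Boldface letters denote infinite sequences. Words are written with the oldest symbol first.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Input-Output Construct}

Consider a plant
\begin{equation}
\label{eq:plant}
x(t+1)=f(x(t),u(t)),\qquad y(t)=g(x(t)),\qquad v(t)=h(x(t)),
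\end{equation}
with arbitrary initial state, finite alphabets $\U$ and $\Y$, and $|\Y|=p$. We take $v(t)\in\{0,1\}$ and $\mu(v)=v$, so the performance objective is
\begin{equation}
\label{eq:objective}
\sup_{T\geq0}\sum_{t=0}^T v(t)<\infty .
\end{equation}

A \emph{window} is a finite word of pairs $(y,u)$. It is \emph{feasible} if the plant generates it from some initial state. For a feasible window $q$, let $X(q)$ be the set of states that the plant can occupy immediately after generating $q$, and let $Y(q)=g(X(q))$.

The machine $M_i$ of \cite{Tarraf2013} reads the pairs $(y(t),u(t))$. Its state $q(t)$ is the window of the $\min\{t,i\}$ pairs preceding time $t$. As soon as this window is infeasible, the machine enters an absorbing state $q_\emptyset$. Outside $q_\emptyset$ its outputs are
\[
\tilde y(t)=g_i(q(t))\in Y(q(t)),\qquad \hat v(t)=\max_{x\in X(q(t))}h(x),
\]
where the prediction map $g_i$ is chosen by the designer. At $q_\emptyset$ the prediction is an arbitrary fixed symbol and $\hat v=\min h$.

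\begin{remark}
\label{rem:offset}
The prediction must be compatible with the last $i$ pairs. To avoid $q_\emptyset$, however, the next output need only be compatible with the last $i-1$ pairs, because the oldest pair is discarded. We follow \cite{Tarraf2013} exactly on this point, and Section \ref{sec:construction} takes it into account.
\end{remark}

\subsection{Designs and Control Synthesis}

\begin{defnt}
A \emph{design} consists of prediction maps $g_i$, an alphabet $\W=\{0,\ldots,r\}$, and maps
\[
\beta:\Y\times\Y\to\W,\qquad \mu_\Delta:\W\to\mathbb{R}_+,\qquad \rho_\Delta:\U\to\mathbb{R}_+ .
\]
We require that each $\beta(a,\cdot)$ be injective, that $\beta(a,a)=0$, that $\mu_\Delta(w)=0$ iff $w=0$, and that $\rho_\Delta$ not vanish identically.

A design is \emph{standard} if $|\W|=p$, $\mu_\Delta(w)=1$ for $w\neq0$, $\rho_\Delta$ is integer valued, and $g_i(q)$ is the first element of $Y(q)$ in an ordering of $\Y$ that depends only on the last output in $q$, and not on $i$.
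\end{defnt}

Extending a window into the past shrinks $Y(q)$ and leaves the ordering unchanged. Standard designs are therefore output-nested in the sense of \cite{Tarraf2013}.

The disturbance is $w=\beta(\tilde y,y)$. We call $\ell(a,b)=\mu_\Delta(\beta(a,b))$ the \emph{loss}; it vanishes iff $a=b$. The \emph{gain} $\gamma_i$ is the infimum of all $\gamma\geq0$ such that every run of the plant satisfies
\begin{equation}
\label{eq:gain}
\inf_{T\geq0}\sum_{t=0}^T\big[\gamma\rho_\Delta(u(t))-\ell(\tilde y(t),y(t))\big]>-\infty ,
\end{equation}
and $\gamma_i=\infty$ if there is no such $\gamma$. When $\gamma_i$ is finite, we call $\pi(u)=\gamma_i\rho_\Delta(u)$ the \emph{price} of $u$.

\begin{defnt}
\label{def:success}
Synthesis \emph{succeeds} at index $i$ if $\gamma_i<\infty$ and there exist $\tau>0$ and a controller, computing $u(t)$ from $y(0),\ldots,y(t-1)$, such that for every $\mathbf{y}\in\Y^{\mathbb{Z}_+}$
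\begin{equation}
\label{eq:cert}
\inf_{T\geq0}\sum_{t=0}^T\big[\tau\ell(\tilde y(t),y(t))-\tau\pi(u(t))-\hat v(t)\big]>-\infty .
\end{equation}
\end{defnt}

This is the synthesis condition of \cite[Theorem 1]{Tarraf2013}, written in terms of $\mathbf y$ instead of $\mathbf w$. There the output is recovered as $y=\alpha(\tilde y,w)$, where $\alpha(a,\cdot)$ inverts $\beta(a,\cdot)$. For $|\W|=p$ the two conditions coincide. For larger $\W$, condition (\ref{eq:cert}) is necessary for any $\alpha$. It is also sufficient if we set $\alpha(a,w)=a$ for $w$ outside the range of $\beta(a,\cdot)$, since such a letter acts like $w=0$ and only increases the sum.

We regard $\mathbf{y}$ as chosen by an \emph{opponent}, who need not follow a run of the plant. Our proofs of failure also apply to controllers that see $y(t)$ before choosing $u(t)$.

We use the following result on two-player games on finite weighted graphs \cite{EM,ZP}. Either the maximizer has a positional strategy under which every reachable cycle has non-negative weight, or the minimizer can drive the accumulated weight to $-\infty$. For integer weights, the alternative can be decided in time polynomial in the size of the graph and the largest absolute weight. In particular, whenever synthesis succeeds, it succeeds with a state feedback $u=\varphi(q)$, as in \cite[Theorem 2]{Tarraf2013}.

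\section{Problem Setup}
\label{sec:setup}

Consider a graph with nodes $0,\ldots,N-1$ and non-empty successor sets $\delta(n,u)$, $u\in\U$. Each node carries an output in $\Y$ and a cost in $\{0,1\}$. For $x\in\mathbb{R}$ put
\[
n(x)=\lfloor x\rfloor \bmod N,\qquad \xi=x-\lfloor x\rfloor,\qquad d=\lfloor (N+1)\xi\rfloor .
\]
Let $n'=d$ if $d\in\delta(n(x),u)$, and $n'=\min\delta(n(x),u)$ otherwise. Define
\[
f(x,u)=n'+(N+1)\xi-d,
\]
and let $g(x)$ and $h(x)$ be the output and cost of node $n(x)$. We call the resulting system (\ref{eq:plant}) a \emph{Markov plant}.

Every trajectory of this plant follows a path of the graph. Conversely, a path $n_0,n_1,\ldots$ is followed, under its own inputs, from $x(0)=n_0+\sum_{t\geq1}n_t(N+1)^{-t}$. We can therefore work with the graph alone, and we regard $X(q)$ as a set of nodes.

Our goal is to determine, for this class of plants, which indices and which disturbance alphabets may be needed for synthesis. Two simple facts will be used throughout.

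\begin{prop}
\label{prop:basic}
Consider a design with $\gamma_i<\infty$.
\begin{enumerate}[a)]
\item Every run of the plant satisfies $\limsup_{T}\frac1T\sum_{t<T}[\ell(\tilde y(t),y(t))-\pi(u(t))]\leq0$.
\item Suppose that a controller satisfies (\ref{eq:cert}) with $\tau>0$. If $y(t)=\tilde y(t)$ for all large $t$, then $\hat v(t)=\pi(u(t))=0$ for all large $t$. In particular, some input has price zero.
\end{enumerate}
\end{prop}

\begin{proof}
For a), divide (\ref{eq:gain}) by $T$ and let $\gamma$ decrease to $\gamma_i$. For b), the terms of (\ref{eq:cert}) are eventually $-\tau\pi(u(t))-\hat v(t)$. These are non-positive and take finitely many values, so they must eventually vanish.
\end{proof}

\begin{prop}
\label{prop:pad}
Every Markov plant with a node of cost zero can be modified, without changing its input-output runs, so that (\ref{eq:cert}) fails for $i\leq2$, for every design and every $\tau\geq0$. The modification affects neither (\ref{eq:objective}) nor synthesis at $i\geq3$.
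\end{prop}

\begin{proof}
Add three copies of the node set, with the original outputs and with cost $1$. The edges lead, according to $\delta$, from the first copy to the second, from the second to the third, and from the third to the original graph. The input-output runs are unchanged, and so is $X(q)$ for windows of length at least $3$. Every feasible window of length at most $2$ now has $\hat v=1$. For $i\leq 2$, the opponent who plays $y=\tilde y$ avoids $q_\emptyset$, and so makes every term of (\ref{eq:cert}) at most $-1$.
\end{proof}

This modification is applied to both plants constructed below, so their analysis may assume $i\geq3$.

\section{The Size of the Disturbance Alphabet}
\label{sec:alphabet}

\subsection{A Plant with Repairable Faults}

Let $p\geq2$ and $\nu=p^2-p$. Enumerate the ordered pairs of distinct outputs as $(a_k,b_k)$, $1\leq k\leq\nu$, and let $\U=\{0,\ldots,\nu\}$. The plant has the following nodes.

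\smallskip\noindent $\rhd$ For each $a\in\Y$ there are nodes $A_a$ and $D_a$, with output $a$ and cost $0$. Under any input, $D_a$ is followed by $D_a$, and $A_a$ is followed by $A_a$ or by any $F_k^1$ with $a_k=a$.

\smallskip\noindent $\rhd$ For each $k$ there are nodes $F_k^1,F_k^2,F_k^3$, with outputs $b_k,a_k,a_k$ and costs $0,1,1$. They are traversed in this order under any input. Node $F_k^3$ is followed by $D_{a_k}$ under input $k-1$, by $A_{a_k}$ under input $k$, and by $F_k^1$ under all other inputs.

\smallskip
Thus input $k-1$ repairs fault $k$ permanently, while input $k$ repairs it and allows a new fault.

Each path stays among the nodes associated with a single symbol $a$, which we call its \emph{context}. Three consecutive outputs have one of the forms
\begin{equation}
\label{eq:patterns}
aaa,\qquad aab_k,\qquad ab_ka,\qquad b_kaa,\qquad\text{with } a_k=a.
\end{equation}
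Their majority symbol is the context. The last of the three nodes is $A_a$ or $D_a$ in the first case, and is $F_k^1$, $F_k^2$, $F_k^3$ in the other cases, respectively. Hence, for a feasible window $q$ of length at least $3$:
\begin{itemize}
\item if $q$ ends in $aaa$ then $a\in Y(q)$, and otherwise $Y(q)$ is a singleton;
\item $\hat v=1$ iff $q$ ends in $aab_k$ or $ab_ka$.
\end{itemize}

\subsection{Minimal Choice of $\W$ for Synthesis}

\begin{lemma}
\label{lem:Wlower}
If synthesis succeeds for this plant at some index, then $\mu_\Delta$ takes at least $\nu+1$ distinct values.
\end{lemma}

\begin{proof}
Fix $k$, and write $a=a_k$ and $\ell_k=\ell(a_k,b_k)$. By Proposition \ref{prop:basic}b), some input $z$ has price zero. Applying Proposition \ref{prop:basic}a) to the run that stays at $D_a$ under input $z$ shows that the prediction on the window $(a,z)^i$ is $a$.

Now consider the periodic run that spends $i$ steps at $A_a$ under input $z$, and then passes through $F_k^1,F_k^2,F_k^3$ under inputs $z,z,k$. In each period its loss is at least $\ell_k$ and its price is $\pi(k)$. Thus
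\begin{equation}
\label{eq:upper}
\ell_k\leq\pi(k).
\end{equation}

Next let the opponent begin with $i$ outputs $a$. Afterwards it plays $\tilde y$, with one exception: when the last $i$ outputs and the current prediction all equal $a$, it \emph{deviates} and plays $b_k$. All these outputs lie in $Y(q)$, so the context remains $a$.

There are infinitely many deviations. Otherwise, Proposition \ref{prop:basic}b) would give $\hat v=0$ eventually. The outputs and predictions would then eventually equal $a$, and this triggers a deviation.

Each deviation contributes $\tau\ell_k$ to (\ref{eq:cert}) and is followed by a step with $\hat v=1$. Before the next deviation, the pattern $b_kaa$ must be followed by $a$, which requires input $k-1$ or $k$. No other losses occur after the first $i$ steps. Therefore (\ref{eq:cert}) implies
\[
\min\{\pi(k-1),\pi(k)\}<\ell_k .
\]
Together with (\ref{eq:upper}), this gives $\pi(k-1)<\ell_k\leq\pi(k)$ for every $k$. Hence $0<\ell_1<\cdots<\ell_\nu$.
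\end{proof}

\begin{lemma}
\label{lem:Wupper}
There is a design with $|\W|=\nu+1$ for which synthesis succeeds for this plant at every $i\geq4$.
\end{lemma}

\begin{proof}
Take $\beta(a_k,b_k)=k$, $\mu_\Delta(w)=w$ and $\rho_\Delta(u)=u$, and predict $a$ on windows ending in $aaa$. On a run of the plant, errors after the first three steps occur only on transitions $A_a\to F_k^1$. Such an error has loss $k$, and input $k$ must be applied before the next error. Thus $\gamma_i\leq1$.

Let the controller apply $k-1$ when the last three outputs are $a_kb_ka_k$ and $q\neq q_\emptyset$, and apply $0$ otherwise. Until $q_\emptyset$ is reached, every four consecutive pairs form a feasible window. The pattern $a_kb_ka_k$ is therefore followed by two more outputs $a_k$. After a finite transient, every occurrence of $a_ka_kb_k$ is thus preceded by $a_k$, and its last symbol is mispredicted.

Each such occurrence gives loss $k$, one input of price at most $k-1$, and two steps with $\hat v=1$. For $\tau=2$ its total contribution to (\ref{eq:cert}) is non-negative. No other prices or costs are incurred, either before $q_\emptyset$ or at $q_\emptyset$.
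\end{proof}

\begin{thm}
\label{thm:alphabet}
Let $p\geq2$. For any plant with $p$ sensor outputs, if synthesis succeeds at index $i$, then it succeeds at $i$ for a design with $|\W|=p^2-p+1$. There is a Markov plant with $p$ sensor outputs and $p^2-p+1$ inputs for which synthesis succeeds at every $i\geq 4$ with an alphabet of this size, and fails at every index for every design with a smaller alphabet.
\end{thm}

\begin{proof}
Conditions (\ref{eq:gain}) and (\ref{eq:cert}) involve $\W$, $\beta$ and $\mu_\Delta$ only through $\ell$. Any $\ell$ is reproduced by giving each pair of distinct outputs its own letter. The second statement follows from Lemmas \ref{lem:Wlower} and \ref{lem:Wupper}.
\end{proof}

\section{Construction of the Plant $P_S$}
\label{sec:construction}

\subsection{The Idea of the Construction}

In (\ref{eq:cert}), prediction errors earn credit and priced inputs spend it. Our plant suffers at most one fault. The machine $M_i$ eventually forgets this fault, so the opponent can repeat it indefinitely. Each fault earns three units of credit, and the controller must repair it for less.

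The only sufficiently cheap repair is an accepting run of a program. The program uses timers, which the plant does not possess. Instead, certain transitions of the plant are possible only if certain outputs have never occurred. To $M_i$, these transitions appear to become possible again once those outputs have left the window.

At each step the controller pays one unit and declares which timers have expired. If it declares a running timer expired, a transition disappears, and with it the prediction error that would have refunded the payment. If it omits an expired timer, the opponent can force an expensive repair. Only exact declarations are affordable, so the program computes with the window length. A separate component of the plant prevents the designer from changing the exchange rate between errors and payments.

\subsection{Register Programs}

A \emph{program} has registers indexed by a finite set $J$, all initially zero and taking values in $\mathbb{Z}_B$. It has finitely many instructions, of the following kinds:
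\begin{itemize}
\item $\mathrm{inc}(j)$: add $1$ to register $j$ and go to $s'$;
\item $\mathrm{eq}(j,j')$: go to $s'$ if registers $j$ and $j'$ are equal, and to $s''$ otherwise;
\item existential and universal instructions, at which the corresponding player chooses between $s'$ and $s''$;
\item the terminal instructions $\mathrm{accept}$ and $\mathrm{reject}$.
\end{itemize}
The program \emph{accepts $B$} if the existential player can force $\mathrm{accept}$ from the initial instruction $s_0$. There are finitely many configurations, so in that case acceptance can be forced in a bounded number of steps. Otherwise the universal player can prevent acceptance forever.

By inserting tests $\mathrm{eq}(j,j)$, we may assume that $s_0$ is not terminal and that no successor of a universal instruction is existential.

\begin{prop}
\label{prop:program}
From a polynomially clocked Turing machine deciding $S\subseteq\{3,4,\ldots\}$ on unary inputs, one can compute a program that, for each $i\geq3$, accepts $B=i+1$ iff $i\in S$.
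\end{prop}

\begin{proof}
Every language in $\mathrm P$ is accepted by an alternating two-way multihead finite automaton, which can be obtained effectively from a polynomially clocked machine \cite{CKS,King}. Apply this to $\{1^{i-1}: i\in S\}$. With its endmarkers, the tape has $B=i+1$ cells.

Use one register for each head and one reference register. The position of a head is the difference between its register and the reference. A right move increments the head's register, and a left move increments all the other registers. Equality with the reference detects the left endmarker. To detect the right endmarker, move right modulo $B$, test for the left endmarker, and move back. The branching of the automaton is implemented by existential and universal instructions.
\end{proof}

\subsection{Details of the Construction}

Fix the program of Proposition \ref{prop:program}. The graph of $P_S$ is the disjoint union of a main component and a calibration component.

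\medskip\noindent{\bf Alphabets:}
The inputs are $0$ and the \emph{paid} inputs $(E,b)$, where $E\subseteq J$ and $b\in\{1,2\}$. The set $\Y_0$ of \emph{plain} outputs consists of
\[
\hh,\quad \sa_1,\sa_2,\sa_3,\quad \rr_1,\rr_2,\rr_3,
\]
and the \emph{program symbols} $(s,R,R')$, where $s$ is a non-terminal instruction and $R,R'\subseteq J$. The alphabet $\Y$ also contains a \emph{barred} copy $\bar a$ of each $a\in\Y_0$.

\medskip\noindent{\bf Main Component:}
We first define edges between plain symbols. Each edge has a \emph{guard} $G\subseteq\Y_0$, which is empty unless specified.

\smallskip\noindent $\rhd$ Under every input there are edges
\[
\hh\to\hh,\quad \hh\to\sa_1,\quad \sa_1\to\hh,\quad \sa_1\to\sa_2,\quad \sa_2\to\hh,\quad \sa_2\to\sa_3,\quad \sa_3\to(s_0,\emptyset,\emptyset).
\]
The edge $\hh\to\sa_1$ has guard $\Y_0\setminus\{\hh\}$.

\smallskip\noindent $\rhd$ There are edges $\rr_m\to\rr_m$ under input $0$, and $\rr_m\to\rr_{m-1}$ under paid inputs, where $\rr_0=\hh$.

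\smallskip\noindent $\rhd$ Under input $0$, the only edge from a program symbol leads to $\rr_3$.

\smallskip\noindent $\rhd$ Under input $(E,b)$, three kinds of edges leave $(s,R,R')$.
\begin{itemize}
\item The \emph{exit edge} leads to $\rr_1$. Its guard consists of the program symbols whose first set meets $E$.
\item For each $j\notin E$, a \emph{penalty edge} leads to $\rr_3$. Its guard consists of the program symbols having $j$ in at least one of their two sets.
\item A \emph{step edge} leads to $(s^+,R^+,R)$, as given by the table below. Its target is replaced by $\rr_2$ if $s^+=\mathrm{accept}$, and by $\rr_3$ if $s^+=\mathrm{reject}$.
\end{itemize}
\begin{center}
\begin{tabular}{l|l|l}
instruction $s$ & $s^+$ & $R^+$\\ \hline
$\mathrm{inc}(j)$ or $\mathrm{eq}(j,j')$, with $j\notin E$ & $s$ & $E$\\
$\mathrm{inc}(j)$, with $j\in E$ & $s'$ & $E\setminus\{j\}$\\
$\mathrm{eq}(j,j')$, with $j\in E$ & $s'$ if $j'\in E$, else $s''$ & $E$\\
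existential & $s'$ if $b=1$, else $s''$ & $E$\\
universal & one edge for each of $s',s''$ & $E$
\end{tabular}
\end{center}

The nodes of the main component are the pairs $(y,V)$ with $y\in V\subseteq\Y_0$. Node $(y,V)$ has output $y$. Its cost is $1$ if $y$ is a program symbol or some $\rr_m$, and $0$ otherwise. Under input $u$, it can move to $(y',V\cup\{y'\})$ iff some edge $y\to y'$ under $u$ has a guard disjoint from $V$. Every symbol has an unguarded outgoing edge under every input, so the successor sets are non-empty.

\medskip\noindent{\bf Calibration Component:}
For $a,b\in\Y_0$ and $e\in\{0,1\}$ there are nodes $[a,e]$ with output $\bar a$, and $[a,e,b]$ with output $b$. All have cost $0$.

\smallskip\noindent $\rhd$ Under any input, $[a,e]$ can move to $[a,e,a]$. In addition, $[a,1]$ can move to $[a,0,b]$ for any $b\neq a$. We call this move a \emph{glitch}.

\smallskip\noindent $\rhd$ Node $[a,e,b]$ moves to $[a,e]$ under input $0$, and to $[a,1]$ under paid inputs.

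\medskip\noindent{\bf Standard Design:}
Set $\rho_\Delta(0)=0$, and $\rho_\Delta(u)=1$ for paid $u$. After a barred output $\bar a$, the priority list begins with $a$. After a plain output it begins with $\hh,\rr_1$.

\section{Synthesis Properties of the Construction}
\label{sec:properties}

\subsection{Windows as Timers}

The main component has only plain outputs, while the calibration component alternates between plain and barred outputs. Any two consecutive outputs thus identify the component. For $i\geq3$, successive windows share at least two outputs, so the opponent cannot change component without sending $M_i$ to $q_\emptyset$.

\begin{prop}
\label{prop:gain}
The standard design has $\gamma_i=1$ for every $i\geq2$.
\end{prop}

\begin{proof}
We may ignore the first two predictions. On a run of the main component, an error occurs only at an output $\sa_m$, or immediately after a paid input at a program symbol. Each $\sa_m$ occurs at most once in a run. On a run of the calibration component the errors are exactly the glitches, and any two glitches are separated by a paid input. Thus $\gamma_i\leq1$. A periodic run with one glitch and one paid input per period gives $\gamma_i\geq 1$.
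\end{proof}

For the rest of this subsection let $i\geq3$, and consider a play with plain outputs that has not reached $q_\emptyset$.

\begin{prop}
\label{prop:guards}
Let $t\geq i$ and $q(t+1)\neq q_\emptyset$.
\begin{enumerate}[a)]
\item $y'\in Y(q(t+1))$ iff some edge $y(t)\to y'$ under $u(t)$ has a guard containing none of the outputs $y(t-i+1),\ldots,y(t)$.
\item The output $y(t+1)=y'$ keeps $M_i$ out of $q_\emptyset$ iff some such edge has a guard containing none of the outputs $y(t-i+2),\ldots,y(t)$.
\end{enumerate}
\end{prop}

\begin{proof}
Shrinking $V$ disables no edge. A word of the main component is therefore feasible iff it can be generated from the node $(y,\{y\})$, where $y$ is its first output. Along such a path, $V$ is the set of outputs generated so far. Apply this to the last $i$ pairs for a), and to the last $i-1$ pairs for b).
\end{proof}

We call an edge \emph{available} if it meets the condition in b). An \emph{episode} is a maximal stretch of outputs other than $\hh$ that begins with $\sa_1$ after time $i$. By b), an episode is preceded by at least $i-1$ outputs $\hh$. Consequently, the windows at its program symbols contain no earlier program symbols from outside the episode.

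Within an episode, say that timer $j$ is \emph{restarted} at time $t$ if $y(t+1)$ is a program symbol with $j$ in its first set. The timer is \emph{expired} at time $t$ if it was not restarted at any of the times $t-i,\ldots,t-1$. Let $E(t)$ be the set of expired timers. An input $(E,b)$ at time $t$ is \emph{truthful} if $E=E(t)$.

\begin{prop}
\label{prop:claims}
Suppose that $y(t)$ is a program symbol in an episode and $u(t)=(E,b)$. Then $\rr_1\in Y(q(t+1))$ iff $E\subseteq E(t)$. Some penalty edge is available iff $E(t)\not\subseteq E$.
\end{prop}

\begin{proof}
The first sets of $y(t-i+1),\ldots,y(t)$ record exactly the restarts at times $t-i,\ldots,t-1$. The first claim now follows from Proposition \ref{prop:guards}a).

The second set of a program symbol repeats the first set of the preceding program symbol, and is empty if there is none. The two sets of $y(t-i+2),\ldots,y(t)$ together thus record the same restarts. By Proposition \ref{prop:guards}b), the penalty edge for $j\notin E$ is available iff $j\in E(t)$.
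\end{proof}

\begin{prop}
\label{prop:simulate}
As long as the inputs are truthful and step edges are followed, an episode executes the program modulo $B=i+1$, using at most $B$ time steps per instruction.
\end{prop}

\begin{proof}
Let $t_0$ be the time of the first program symbol. Let $d_j(t)$ be the first time, from $t$ on, at which timer $j$ would be expired if it were not restarted again. Then $d_j(t_0)=t_0$ and $t\leq d_j(t)<t+B$. Also $j\in E(t)$ iff $d_j(t)=t$. Under truthful inputs only expired timers are restarted, so
\[
d_j(t+1)=\begin{cases}
d_j(t) & \text{if } j\notin E(t),\\
d_j(t)+B & \text{if } j\in R^+,\\
d_j(t)+1 & \text{if } j\in E(t)\setminus R^+ .
\end{cases}
\]
Interpret $d_j(t)-t_0$ modulo $B$ as the value of register $j$. By the table, this value changes only on completion of $\mathrm{inc}(j)$, and it then increases by one. When $j\in E(t)$, we have $j'\in E(t)$ iff $d_{j'}(t)\equiv d_j(t)$ modulo $B$. Hence equality tests are correct. Each instruction waits at most $B-1$ steps for its timer to expire.
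\end{proof}

The \emph{balance} of an episode is the number of its mispredicted outputs minus the number of paid inputs applied during it.

\subsection{Success at Indices in $S$}

Let $K_0$ be the controller that applies a fixed paid input when the previous output is some $\rr_m$, and applies $0$ otherwise.

\begin{prop}
\label{prop:K0}
Under $K_0$, a sequence of plain outputs that follows the edges has at most eight consecutive outputs other than $\hh$. The closed loop of $P_S$ and $K_0$ satisfies (\ref{eq:objective}).
\end{prop}

\begin{proof}
No edge leads from $\rr_m$ to a program symbol, so $K_0$ applies $0$ at every program symbol. The longest stretch without $\hh$ is therefore
\[
\sa_1,\ \sa_2,\ \sa_3,\ (s_0,\emptyset,\emptyset),\ \rr_3,\ \rr_3,\ \rr_2,\ \rr_1 .
\]
A run of the main component contains at most one such stretch, by the guard on $\hh\to\sa_1$. The calibration component has no cost.
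\end{proof}

\begin{lemma}
\label{lem:success}
If $i\in S$, synthesis succeeds at $i$ with the standard design.
\end{lemma}

\begin{proof}
Fix a strategy with which the existential player forces acceptance of $i+1$ in a bounded number of steps. Once the controller sees a barred output, or $M_i$ reaches $q_\emptyset$, it applies $0$ forever. From then on, apart from the first three time steps, $\hat v=0$ and the terms of (\ref{eq:cert}) are non-negative. It remains to describe the controller while neither event has occurred.

It runs $K_0$ until it has seen $\hh$ at some time $t_1\geq i$. By Proposition \ref{prop:K0}, this takes bounded time. Afterwards it applies a paid input at time $t$ iff $y(t-1)$ is $\sa_3$, a program symbol, or $\rr_2$. It chooses this input so that, if $y(t)$ is a program symbol, the input is truthful and follows the fixed strategy.

This does not require knowledge of $y(t)$. Indeed, the set $R^+$, and hence $E(t)$, is determined by the past. So is the instruction at time $t$, unless the previous instruction was universal. In that case the current instruction is not existential, and $b$ is irrelevant.

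Consider an episode after $t_1$. Its outputs $\sa_m$ are all mispredicted, since the prediction is $\hh$. If it ends after $\sa_1$ or $\sa_2$, its balance is at least $1$.

Otherwise it enters the program with balance $3$. By Proposition \ref{prop:claims}, after each program symbol the prediction is $\rr_1$ and no penalty edge is available. A step edge thus brings one error for one payment. By Proposition \ref{prop:simulate}, the episode ends in one of two ways.
\begin{itemize}
\item The opponent takes the exit edge. This payment is not refunded, and one more payment is made at $\rr_1$.
\item The program accepts. Two more payments are made, at $\rr_2$ and $\rr_1$.
\end{itemize}
In both cases the balance is $1$. Moreover, the lengths of all episodes are bounded by some $L$.

After $t_1$, no payments are made outside episodes. Also $\hat v(t)=0$ whenever $y(t-1)=\hh$, because the next node then has output $\hh$ or $\sa_1$. Each episode therefore accounts for at most $L$ units of $\hat v$. Since $\gamma_i=1$, taking $\tau=L$ makes the contribution of each completed episode to (\ref{eq:cert}) non-negative. The initial phase and an unfinished episode contribute bounded amounts.
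\end{proof}

\subsection{Failure at All Other Indices}

\begin{prop}
\label{prop:calibrate}
Suppose that (\ref{eq:cert}) holds at an index $i\geq3$ for some design, some controller and some $\tau>0$. Then $\ell(a,b)\leq\pi(u)$ for all $a,b\in\Y_0$ and all paid inputs $u$.
\end{prop}

\begin{proof}
Under a constant paid input $u$, the calibration component can produce any plain symbol at every second step. It therefore has a run that is mispredicted at every second step, and $\pi(u)>0$ by Proposition \ref{prop:basic}a). Proposition \ref{prop:basic}b) then gives $\pi(0)=0$.

It follows from Proposition \ref{prop:basic}a) that the predictions are correct on the length $i$ windows of the run $\bar a,a,\bar a,a,\ldots$ under input $0$. Now let $b\neq a$. Consider the periodic run that alternates in this way for at least $i$ steps, and then has a glitch with output $b$, at which input $u$ is applied. The prediction at the glitch is $a$. The loss per period is at least $\ell(a,b)$ and the price per period is $\pi(u)$, so the claim follows from Proposition \ref{prop:basic}a).
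\end{proof}

\begin{lemma}
\label{lem:failure}
If $i\geq3$ and $i\notin S$, then (\ref{eq:cert}) fails for every design with finite gain, every controller and every $\tau\geq0$.
\end{lemma}

\begin{proof}
Fix a strategy with which the universal player prevents acceptance of $i+1$. The opponent outputs $\hh$ at times $0,\ldots,i$. Thereafter, it starts an episode as soon as the last $i$ outputs are $\hh$, by playing $\sa_1,\sa_2,\sa_3,(s_0,\emptyset,\emptyset)$. This produces at most three errors, since the last of these outputs is the only element of $Y(q)$.

At a program symbol at time $t$, the opponent responds as follows.
\begin{enumerate}[(i)]
\item If $u(t)$ is truthful, it takes a step edge, following the fixed strategy at universal instructions.
\item If $u(t)=0$, or $u(t)=(E,b)$ with $E(t)\not\subseteq E$, it moves to $\rr_3$. In the second case a penalty edge is available by Proposition \ref{prop:claims}.
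\item If $u(t)=(E,b)$ with $E\supsetneq E(t)$, it plays the predicted symbol for the rest of the episode.
\end{enumerate}
At symbols $\rr_m$ it follows the unique edge, which causes no error.

In (i) and (ii), any error is preceded by a payment, so the balance does not increase. By Proposition \ref{prop:simulate}, case (i) never leads to acceptance. If $\rr_3$ is reached through (i) or (ii), three further payments are needed to end the episode, and its balance is at most $0$.

In (iii) the payment is not refunded, so the balance falls to at most $2$. By Proposition \ref{prop:claims}, the next symbol is not $\rr_1$. It is therefore a program symbol, $\rr_2$ or $\rr_3$. From each of these, at least two payments are needed to reach $\hh$, and no further errors occur. Again the final balance is at most $0$.

No errors occur between episodes, since $Y(q)=\{\hh\}$ whenever $q$ ends in $\hh$ and contains another output. Hence the total number of errors minus the total number of payments is bounded above along the play.

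On the other hand, $\hat v(t)=1$ whenever $y(t)$ is a program symbol or some $\rr_m$ and belongs to $Y(q(t))$. This happens at least once in each episode, and infinitely often in an episode that never ends. Thus $\sum_t\hat v(t)=\infty$, which settles the case $\tau=0$.

Suppose now that (\ref{eq:cert}) holds with $\tau>0$, and let $\lambda=\max_{a,b\in\Y_0}\ell(a,b)$. From time $2$ on all predictions are plain, so each error has loss at most $\lambda$. By Proposition \ref{prop:calibrate}, each payment has price at least $\lambda$. The partial sums of $\ell(\tilde y(t),y(t))-\pi(u(t))$ are therefore bounded above. The sum in (\ref{eq:cert}) then tends to $-\infty$, a contradiction.
\end{proof}

Combining Propositions \ref{prop:pad}, \ref{prop:gain} and \ref{prop:K0} with Lemmas \ref{lem:success} and \ref{lem:failure} gives our main result.

\begin{thm}
\label{thm:main}
Let $S\subseteq\{3,4,\ldots\}$ be decidable in time polynomial in $i$. From a polynomially clocked machine deciding $S$, one can compute a Markov plant $P_S$ and a standard design with the following properties.
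\begin{enumerate}[a)]
\item A controller whose input $u(t)$ depends only on $y(t-1)$ meets the objective (\ref{eq:objective}).
\item The standard design has $\gamma_i=1$ for all $i\geq2$, and synthesis succeeds with it at every $i\in S$.
\item At every $i\notin S$, synthesis fails for every design. This remains true if $\tau=0$ is allowed, and if the controller may see $y(t)$ before choosing $u(t)$.
\end{enumerate}
\end{thm}

\begin{remark}
The obstruction lies in the windows rather than in the small gain method. Replace $M_i$ by the finite state observer that stores the last output and the set of nodes consistent with the \emph{entire} history, and keep the same priorities and weights. The proof of Proposition \ref{prop:gain} again gives gain $1$. Use $K_0$, switched to input $0$ once a barred symbol is seen or the stored set is empty. By Proposition \ref{prop:K0}, every play has finitely many payments and finitely many steps with $\hat v=1$. Thus (\ref{eq:cert}) holds for this observer, whatever $S$ is.
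\end{remark}

\section{Characterization of the Successful Indices}
\label{sec:char}

Although $M_i$ may have exponentially many states, Theorem \ref{thm:main} cannot be extended to any other sets $S$.

\begin{lemma}
\label{lem:poly}
Given a Markov plant, a standard design and an index $i$, one can compute $\gamma_i$ and decide whether synthesis succeeds. For a fixed plant and design, this takes time polynomial in $i$.
\end{lemma}

\begin{proof}
We first reduce $M_i$. Let $q$ be a feasible window of length $m\leq i$. For each node $n$, let $\kappa(n)$ be the largest $j\leq m$ such that $n\in X(q')$, where $q'$ is the suffix of $q$ of length $j$. These sets are nested, and $X(q)=\{n:\kappa(n)=m\}$. On reading $(y,u)$, we update $m'=\min\{m+1,i\}$ and
\[
\kappa'(n')=\max\big\{\min\{\kappa(n)+1,i\}\;:\; n \text{ has output } y,\ n'\in\delta(n,u)\big\},
\]
where the maximum of the empty set is $0$. The new window is feasible iff $\kappa'$ takes the value $m'$. Both outputs of $M_i$ are determined by $m$, $\kappa$ and the last sensor output. Hence $M_i$ is equivalent to a machine with at most $D=p(i+1)^{N+1}+2$ states.

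Next, form the product of this machine with the graph of the plant, and keep the part reachable from the empty window and an arbitrary node. Decomposing paths into simple cycles shows that (\ref{eq:gain}) holds on all runs iff every simple cycle has at most $\gamma\sum\rho_\Delta(u)$ errors. Thus $\gamma_i$ is either infinite or a fraction $c/d$ of integers bounded by a polynomial in $i$. It can be found by testing all such fractions with a negative cycle algorithm.

If $\gamma_i$ is finite, then for each $\tau$ condition (\ref{eq:cert}) is a game on the reduced machine. A positional strategy wins iff every reachable simple cycle satisfies $\tau A\geq C$. Here $A$ is the total loss minus the total price on the cycle, and $C$ is the total of $\hat v$. We have $0\leq C\leq D$, and $A$ is a multiple of $1/d$. If these inequalities hold for some $\tau>0$, they therefore hold for $\tau=dD$. For this value the game has polynomial size and polynomially bounded integer weights, so it can be solved in polynomial time.
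\end{proof}

\begin{thm}
\label{thm:char}
A set $S\subseteq\{3,4,\ldots\}$ is the set of indices at which synthesis succeeds, for some Markov plant and some standard design, iff $S$ is decidable in time polynomial in $i$.
\end{thm}

\begin{proof}
Combine Theorem \ref{thm:main} and Lemma \ref{lem:poly}.
\end{proof}

\begin{cor}
\label{cor:undec}
It is undecidable whether synthesis succeeds at some index for a given Markov plant. This holds whether a standard design is prescribed or the design may be chosen freely at each index, and it holds for plants known to meet (\ref{eq:objective}) under a controller that remembers one output. When a successful index exists, the least one is not bounded by any computable function of the size of the graph.
\end{cor}

\begin{proof}
Given a Turing machine, let $S$ consist of those $i\geq3$ for which it halts within $i$ steps on the empty input. A polynomially clocked machine for $S$ can be computed from the given machine. By Theorem \ref{thm:main}, in either version of the problem, synthesis for $P_S$ succeeds at some index iff the machine halts. The least such index is at least the halting time, so a computable bound on it would decide the halting problem.
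\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

We have shown that the monotonicity properties of the input-output construct cannot be strengthened to a monotonicity guarantee or an effective stopping rule for synthesis, even for plants with finite state behavior. Under standard designs, every polynomial time pattern of success and failure occurs from index $3$ on. We have also shown that synthesis can require $p^2-p+1$ disturbance letters, and never requires more.

Two questions remain open.
\begin{enumerate}
\item The alphabets of $P_S$ grow with its program. We do not know whether Theorem \ref{thm:main} holds with binary inputs and outputs.
\item Our costs are non-negative, so any certificate must use an input of price zero. We have not characterized the successful indices for costs of both signs with strictly positive prices, the setting relevant to guaranteed rates of convergence.
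\end{enumerate}

\end{document}
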